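\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\viol}{viol}

\begin{document}

\title{Similarities That Can Be Hashed and Sketched,\\ but Not Hashed in a Data Stream}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Similarity search over streamed user profiles relies on two tools: sketches, which estimate the similarity of a given pair, and locality sensitive hashing (LSH), which selects the pairs worth examining. For the Jaccard index, both can be maintained in dynamic data streams. We ask whether this reflects a general principle, and we study the question for measures that depend only on the symmetric difference of two sets.

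Our main result is that it does not. For every constant $C$, we construct such a similarity on a universe $U$ that has an exact LSH, and whose exact value can be recovered with probability $0.9$ from dynamic sketches of constant size. Nevertheless, any streaming hash family whose collision probabilities are within a factor $C$ of the similarity needs $\Omega(|U|)$ bits. This holds even with a constant number of passes and without deletions.

We also determine the worst-case cost of making a distance sketch dynamic. If a metric of this kind has an arbitrary $s$-bit sketch, then for $M\geq s$ above an absolute constant it has an $M$-bit dynamic sketch whose approximation ratio is larger by a factor $O(1+s/\log M)$. This factor is optimal. The upper bound is information-theoretic: running time and shared randomness are not charged.
\end{abstract}

\section{Introduction}

Recommender systems and duplicate detectors look for similar pairs in a large collection of user profiles, each a subset of a universe $U$. Comparing all pairs is too slow, and storing all profiles may be too expensive. Locality sensitive hashing (LSH) addresses the first problem by placing similar profiles in a common bucket. Sketching addresses the second by replacing each profile with a short summary. When profiles change over time, both the buckets and the summaries have to be updated without access to the profiles themselves.

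Bury, Schwiegelshohn, and Sorella~\cite{BSS} showed how to do this for the Jaccard index and related measures. They first proved that every rational set similarity with an LSH can be sketched in a dynamic stream. They observed that such a sketch suggests, without implying, that the hashing can be made dynamic too, and they then designed a hashing scheme separately. Their conclusion proposes that the approach covers any set-based similarity with an LSH, and asks about other measures.

Two general questions lie behind this work. If a similarity has an LSH and a small dynamic sketch, must it have a dynamic LSH of comparable quality? And if a distance can be sketched at all, how much is lost by making the sketch dynamic?

\subsection{Contributions}

We answer both questions for \emph{translation invariant} measures, that is, those which depend only on $A\bigtriangleup B$. The Hamming and Rogers-Tanimoto similarities are examples. This class is a favorable setting for a positive answer. Every similarity $S$ in it that has an LSH automatically has a dynamic sketch with additive error $\varepsilon$, and even a one-bit dynamic hash with collision probability $(1+S)/2$.

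We begin with sketches. Any $s$-bit sketch for a translation invariant metric can be turned into an $M$-bit linear sketch, at the cost of a factor $O(1+s/\log M)$ in the approximation ratio. For $M\geq s$, we construct metrics on which no one-pass streaming algorithm does asymptotically better (Corollary~\ref{cor:tradeoff}).

Our main contribution concerns hashing. We give an explicit similarity with an exact LSH, whose value is determined by a constant number of subspace membership tests on $A\bigtriangleup B$. Estimating it in a dynamic stream is therefore about as easy as testing equality. However, every hash family that imitates it must compute an inner product, and so needs linear space (Theorem~\ref{thm:main}). The construction can be tuned to defeat any prescribed constant factor of slack in the collision probabilities (Corollary~\ref{cor:main}). A second example treats a small similarity threshold $r$. There, a one-pass hash with $o(r^{-1/8})$ bits has essentially no filtering power, although an exact LSH with $\log(1/r)$-bit values exists (Theorem~\ref{thm:small}).

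All our lower bounds hold for insertion-only streams, and hence for dynamic ones. The obstacle is thus the lack of access to the profile, and not deletion as such. The hard measures are built for the purpose and are not invariant under renaming items, so they do not conflict with the results of~\cite{BSS} on rational set similarities.

\section{Preliminaries}
\label{sec:prelim}

We identify subsets of $U$ with vectors in $\F_2^U$, so that symmetric difference is addition. For a translation invariant similarity we write $S(A,B)=S(A+B)$, and for a translation invariant metric $\dist(A,B)=\|A+B\|$. Logarithms are binary, $H$ denotes entropy, and $H_2$ is the binary entropy function. On a vector space over $\F_2$ we put $\chi_\xi(x)=(-1)^{\xi\cdot x}$ and $\hat f(\xi)=\E_x f(x)\chi_\xi(x)$. Densities, inner products and $L^p$ norms refer to the uniform distribution.

An \emph{LSH} for $S$ is a random function $h$ with $\Pr[h(A)=h(B)]=S(A,B)$ for all $A,B$. A random function is \emph{$(r_1,r_2,p_1,p_2)$-sensitive} if the collision probability is at least $p_1>0$ when $S(A,B)\geq r_1$, and at most $p_2$ when $S(A,B)\leq r_2$.

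A metric has an \emph{$s$-bit sketch with ratio $D$} if, for every $R>0$, there are a random map $\sk:\F_2^U\to\{0,1\}^s$ and a decoder that tells $\dist(A,B)\leq R$ from $\dist(A,B)>DR$ with probability $0.9$. The decoder sees $\sk(A)$, $\sk(B)$ and the random string.

A \emph{streaming algorithm} with $M$ bits keeps one $M$-bit state per profile and changes it at each insertion or deletion. The sketch or hash value is a function of the final state, and its guarantee must hold for every pair of update sequences. All profiles share one random string. We do not charge for this string, for the description of the algorithm, or for running time. A \emph{linear sketch} is a random linear map $\F_2^U\to\F_2^M$. It can be maintained with $M$ bits under insertions and deletions.

Our constructions use \emph{quadratic maps} $Q:V\to\F_2^k$, whose coordinates are polynomials of degree at most two with $Q(0)=0$. Let $\partial_zf(v)=f(v+z)+f(v)$, and let $Q_\lambda=\lambda\cdot Q$ for $\lambda\in\F_2^k$. Then $\partial_zQ_\lambda(v)=B_\lambda(z,v)+Q_\lambda(z)$ for a bilinear form $B_\lambda$. Define
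\[K_\lambda=\{z: B_\lambda(z,\cdot)=0\},\qquad R_\lambda=\{z\in K_\lambda: Q_\lambda(z)=0\}.\]
The function $Q_\lambda$ is linear on the subspace $K_\lambda$, and $\partial_zQ_\lambda$ vanishes identically if and only if $z\in R_\lambda$. For uniform $a\in V$, Fourier inversion gives
\begin{equation}
\label{eq:quad}
\Pr_a[\partial_zQ(a)=\tau]=2^{-k}\sum_{\lambda:\,z\in K_\lambda}(-1)^{Q_\lambda(z)+\lambda\cdot\tau}.
\end{equation}
Since $\partial_zQ$ is affine, this probability is either $0$ or at least $2^{-k}$. It is $0$ if $z\in K_\lambda$ and $\lambda\cdot\tau\neq Q_\lambda(z)$ for some $\lambda$. It equals $2^{-k}$ if $z$ lies in no $K_\lambda$ with $\lambda\neq0$.

\section{Related Work}

\subsection*{Locality Sensitive Hashing}

Sensitive families are due to Indyk and Motwani~\cite{IM}. The exact definition is due to Charikar~\cite{Cha} and generalizes min-hashing~\cite{BCFM}. Chierichetti and Kumar~\cite{CK} characterized the rational set similarities that have an LSH. Chierichetti et al.~\cite{CKPT} studied the multiplicative distortion needed to hash similarities that have none. Our examples have no distortion in that sense, and the loss comes entirely from the space bound. On the positive side, the dynamic scheme of~\cite[Theorem~5.1]{BSS} for the Jaccard index has a guarantee of the form $p_1=\Omega(r_1)$, $p_2=O(r_2)$, using $O(r_1^{-2}\log^2|U|)$ bits.

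Our main proof corrects approximate identities between derivatives, as in linearity and low-degree testing~\cite{BLR,AKKLR}. The parity obstruction it exploits resembles Mermin's argument against hidden variables~\cite{Mer}. The last step is the inner product bound of Chor and Goldreich~\cite{CG}.

\subsection*{Profile Sketching}

Li, Nguyen, and Woodruff~\cite{LNW} showed that turnstile algorithms for very long streams can be replaced by linear sketches. Kallaugher and Price~\cite{KP} showed that this can fail for restricted streams. Hosseini, Lovett, and Yaroslavtsev~\cite{HLY} gave a reduction for updates modulo two, which we use.

These results start from a streaming algorithm, whereas we start from an arbitrary sketch. The closest result in that direction is by Andoni, Krauthgamer, and Razenshteyn~\cite{AKR}: a real norm with an $s$-bit sketch of ratio $D$ embeds linearly into $\ell_{1-\varepsilon}$ with distortion $O(sD/\varepsilon)$. The case $t=s$ of Theorem~\ref{thm:upper} is an analogue over $\F_2$, and the idea of applying the sketch to a sum of short vectors is theirs. We add the full trade-off and the matching lower bound.

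Kannan et al.~\cite{KMSY} conjectured that linear sketches are nearly optimal one-way protocols for functions of $A+B$. Theorem~\ref{thm:lower} is incompatible with that conjecture, but our subject is how much approximation compensates for linearity. Nonlinear codes are known to beat linear ones in index coding~\cite{LS}, and our rank bound is of the Frankl--Wilson type~\cite{FW} used there.

\section{Similarity Sketching in Dynamic Streams}
\label{sec:sketch}

We first recall two known facts and include their short proofs. The first is the binary form of random Fourier features~\cite{RR}.

\begin{lemma}
\label{lem:fourier}
If a translation invariant similarity $S$ has an LSH, then there is a random $\xi\in\F_2^U$ with $\Pr[\xi\cdot A=\xi\cdot B]=(1+S(A,B))/2$ for all $A,B$.
\end{lemma}
\begin{proof}
We have $S(z)=\E_h\sum_Y\E_x\mathbf 1_Y(x)\mathbf 1_Y(x+z)$, where $Y$ ranges over the buckets of $h$. Hence $\hat S(\xi)=\E_h\sum_Y\hat{\mathbf 1}_Y(\xi)^2\geq0$, and $\sum_\xi\hat S(\xi)=S(0)=1$. If $\xi$ is drawn with probability $\hat S(\xi)$, then $\E\chi_\xi(z)=S(z)$.
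\end{proof}

In particular, $O(\varepsilon^{-2})$ parities estimate $S$ up to an additive $\varepsilon$.

The second fact converts streaming algorithms into subspaces. Given $G=\F_2^N$, the \emph{spread universe} of $G$ has $4N^2$ items. A profile is a tuple $A=(x_1,\dots,x_{4N})\in G^{4N}$, and we put $\sigma A=\sum_ix_i$. Its items are inserted in a fixed order, one block after another. The \emph{history} $\omega$ is the sequence of states at the ends of the blocks.

\begin{lemma}[after~\cite{HLY}]
\label{lem:hly}
Run a deterministic one-pass algorithm with $M$ bits on a uniform profile $A$ in the spread universe of $G$. Let $f_\omega$ be the density of $\sigma A$ given the history $\omega$. There are spaces $W_\omega$ of linear forms on $G$ with $\dim W_\omega\leq3(M+1)$, and densities $g_\omega$ invariant under translation by $W_\omega^\perp$, such that $\E_\omega\|f_\omega-g_\omega\|_1\leq2^{1-N}$.
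\end{lemma}
\begin{proof}
Let $m=4N$. Given $\omega$, the blocks are independent and uniform on sets of densities $\alpha_i$, where $\prod_i\alpha_i=\Pr[\omega]$. If $f_i$ is the conditional density of $x_i$, then $\hat f_\omega=\prod_i\hat f_i$. The histories of probability below $2^{-(M+1)m}$ have total probability at most $2^{-m}$. For these we take $W_\omega=\{0\}$ and $g_\omega=1$.

For the others, let $W_\omega$ be spanned by the $\xi$ with $\sum_i\hat f_i(\xi)^2\geq m/2$. Chang's inequality, in the form of~\cite{IMR}, states that $\sum_j\hat f_i(\xi_j)^2\leq2\ln(1/\alpha_i)$ for linearly independent $\xi_j$. Summing over $i$ gives $\dim W_\omega\leq4\ln2\cdot(M+1)$. Outside $W_\omega$, the AM--GM inequality gives $|\hat f_\omega(\xi)|\leq2^{-m/2}$. Let $g_\omega$ be the average of $f_\omega$ over cosets of $W_\omega^\perp$. Then $\|f_\omega-g_\omega\|_\infty\leq2^N2^{-m/2}=2^{-N}$.
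\end{proof}

\subsection{Making a Sketch Dynamic}

\begin{theorem}
\label{thm:upper}
Suppose a translation invariant metric has an $s$-bit sketch with ratio $D$. For every integer $t\geq1$, it has a linear sketch with $2^{O(1+s/t)}$ bits and ratio $t(D+1)$.
\end{theorem}
\begin{proof}
Fix $R$. Call $z$ \emph{near} if $\|z\|\leq R$ and \emph{far} if $\|z\|>t(D+1)R$. We may assume that far vectors exist. Let $\nu$ and $\mu$ be any distributions on near and on far vectors, and put $L=2^{10(1+s/t)}$. We first find a $\xi$ with
\begin{equation}
\label{eq:bias}
|\E_\nu\chi_\xi-\E_\mu\chi_\xi|\geq0.7/\sqrt L.
\end{equation}

Use the given sketch at threshold $tR$, with random string $\rho$. Let $X_0$ be uniform, and let $X_{j+1}=X_j+Z_{j+1}$ with independent $Z_1,\dots,Z_t\sim\nu$. Put $m=\sk(X_0)$. The entropies $H(m\mid X_j,\rho)$ lie in $[0,s]$, so some $j<t$ satisfies
\[H(m\mid X_{j+1},\rho)-H(m\mid X_j,\rho)\leq s/t.\]
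For each $\rho$, let $P_x$ be the law of $m$ given $X_j=x$, and $P'_y$ its law given $X_{j+1}=y$. The left side above is the expectation of $\log(P_{X_j}(m)/P'_{X_{j+1}}(m))$. Given $(\rho,X_j,X_{j+1})$, the law of $m$ is $P_{X_j}$. Since $\log u\leq u$, the negative part of this logarithm has expectation at most $1$. Markov's inequality gives
\[\Pr[P_{X_j}(m)>L\cdot P'_{X_{j+1}}(m)]\leq0.1.\]

We now truncate at this ratio, as in message compression~\cite{BR}. Let $\mathrm{acc}(m,y)\in\{0,1\}$ indicate that the decoder reports a small distance on $(m,\sk(y))$. Define
\[\Phi(z)=\E_{\rho,x}\sum_m\min\{P_x(m),L\cdot P'_{x+z}(m)\}\,\mathrm{acc}(m,x+z).\]
Since $X_j$ is uniform and $\|X_0+X_{j+1}\|\leq tR$, we have $\E_\nu\Phi\geq0.9-0.1$. For far $z$ we have $\|X_0+X_j+z\|>DtR$, so $\Phi(z)\leq\Pr[\mathrm{acc}(m,X_j+z)=1]\leq0.1$.

Next, write $\Phi(z)=\E_x\langle a(x),b(x+z)\rangle$, where
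\[a(x)=\mathbf 1[u\leq P_x(m)],\qquad b(y)=\mathbf 1[u\leq L\cdot P'_y(m)]\,\mathrm{acc}(m,y).\]
These are functions of $(\rho,m,u)$, and their inner product averages over $\rho$, sums over $m$ and integrates over $u\geq0$. Their squared norms are at most $1$ and $L$. As $\hat\Phi(\xi)=\langle\hat a(\xi),\hat b(\xi)\rangle$, Cauchy--Schwarz and Parseval give $\sum_\xi|\hat\Phi(\xi)|\leq\sqrt L$. Together with $\E_\nu\Phi-\E_\mu\Phi\geq0.7$, this proves~\eqref{eq:bias}.

By the minimax theorem, there is a distribution on signed characters $\pm\chi_\xi$ whose mean at every near vector exceeds its mean at every far vector by at least $0.7/\sqrt L$. We draw $O(L)$ of them and store the corresponding parities. The decoder compares their empirical mean at $A+B$ with the midpoint of the gap, and is correct with probability $0.9$ by Chebyshev's inequality.
\end{proof}

\subsection{A Matching Lower Bound}

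\begin{theorem}
\label{thm:lower}
For all integers $d\geq1$ and $2\leq D\leq2^d$, there is a translation invariant metric on a universe of size $2^{O(d)}$, with values in $\{0,1,\dots,D\}$, such that the following hold.
\begin{enumerate}
\item The exact distance can be recovered with probability $0.9$ from sketches of $O(Dd)$ bits.
\item A one-pass streaming sketch that tells distance at most $1$ from distance $D$ with probability $0.9$ needs $\Omega(2^d/(D^2d))$ bits, even without deletions.
\end{enumerate}
\end{theorem}

We first construct a quadratic map with few coordinates that linear forms cannot imitate. Let $k=8d$. Let $\Lambda\subset\F_2^k$ be the set of vectors of weight $2d+1$, which we also view as subsets of $[k]$. For each $I=\{i_0,\dots,i_{2d}\}\in\Lambda$, take a cycle of variables $x_{I,j}$, with $j$ read modulo $2d+1$. Let $V$ be the space of all assignments, and define $Q:V\to\F_2^k$ by
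\begin{equation}
\label{eq:cycles}
Q_\lambda(x)=\sum_{I\in\Lambda}\sum_{j=0}^{2d}\lambda_{i_j}x_{I,j}x_{I,j+1}.
\end{equation}
A space $W$ of linear forms on $V$ \emph{captures} $\lambda$ if some member of $W$ agrees with $Q_\lambda$ on $K_\lambda$. If it does not, then by linear duality $W^\perp$ contains an element of $K_\lambda\setminus R_\lambda$.

\begin{lemma}
\label{lem:capture}
Every space $W$ captures at most a $2^{-d}\dim W$ fraction of $\Lambda$. In particular, $K_\lambda\neq R_\lambda$ for all $\lambda\in\Lambda$.
\end{lemma}
\begin{proof}
Let $v_I(\lambda)\in V$ be supported on the cycle $I$, with $j$th entry
\[v_j=\lambda_{i_{j+1}}\lambda_{i_{j+3}}\cdots\lambda_{i_{j+2d-1}}.\]
Both $\lambda_{i_{j-1}}v_{j-1}$ and $\lambda_{i_j}v_{j+1}$ equal $\lambda_{i_j}\lambda_{i_{j+2}}\cdots\lambda_{i_{j+2d}}$, so $v_I(\lambda)\in K_\lambda$. Each of the $2d+1$ terms $\lambda_{i_j}v_jv_{j+1}$ equals $\prod_{i\in I}\lambda_i$. For $I,J\in\Lambda$, it follows that $Q_J(v_I(J))$ is $1$ if $I=J$ and $0$ otherwise.

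Let $\Gamma\subseteq\Lambda$ be the captured set, and let $(w_a)$ be a basis of $W$. For $J\in\Gamma$, choose a form $\sum_ac_{J,a}w_a$ that agrees with $Q_J$ on $K_J$. The $\Gamma\times\Gamma$ matrix with entries $\sum_ac_{J,a}w_a(v_I(J))$ is then the identity. But $w_a(v_I(\lambda))$ is a combination of the $\binom kd$ multilinear monomials of degree $d$ in $\lambda$, with coefficients depending only on $a$ and $I$. Hence the matrix has rank at most $\binom kd\dim W$. Finally,
\[|\Lambda|\Big/\binom kd=\prod_{j=d}^{2d}\frac{k-j}{j+1}\geq2^{d+1}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use a superimposed code~\cite{KS}. Choose vectors $a_\lambda\in\F_2^E$, for $\lambda\in\Lambda$, with the following property. Whenever $\lambda\notin T\subseteq\Lambda$ and $|T|\leq2D$, at least a $1/(16D)$ fraction of the coordinates $e\in E$ \emph{isolate} $\lambda$ from $T$. This means that $a_\lambda(e)=1$ and $a_{\lambda'}(e)=0$ for all $\lambda'\in T$. If the entries are independently $1$ with probability $1/(4D)$, each coordinate isolates with probability at least $1/(8D)$. A Chernoff bound and a union bound over at most $2^{k(2D+1)}$ choices show that $|E|=O(D^2d)$ suffices. The property implies that any $2D$ of the vectors are linearly independent.

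Let $G=\F_2^E\otimes V$, viewed as matrices with rows $z_e\in V$. Call $a_\lambda\otimes w$ a \emph{generator} if $\lambda\in\Lambda$ and $w\in R_\lambda$. Let $\|z\|$ be the least number of generators with sum $z$, or $D$ if fewer than $D$ do not suffice. On the spread universe of $G$, define
\[\dist(A,B)=\max\{\|\sigma A+\sigma B\|,\ \mathbf 1[A\neq B]\}.\]
This is a translation invariant metric.

\emph{The sketch.} Equality is tested with $O(1)$ bits. Put $x=\sigma A$, $y=\sigma B$ and $z=x+y$. If $\|z\|<D$, then
\begin{equation}
\label{eq:form}
z=\sum_{\lambda\in T}a_\lambda\otimes w_\lambda
\end{equation}
with $|T|=\|z\|$ and $w_\lambda\in R_\lambda\setminus\{0\}$. The sketch has three parts with independent randomness. The first two are linear in $x$, so the decoder obtains their values at $z$.

The first part proposes $T$. We apply one random linear map $V\to\F_2^k$ to all rows, and hash the resulting matrix by a random linear map to $2kD+7$ bits. The decoder looks for a sum of fewer than $D$ terms $a_\lambda\otimes u$, with $u\in\F_2^k$, that has the observed hash. There are at most $2^{2kD}$ such sums, and by independence each determines the set of $\lambda$ with nonzero coefficient. If $\|z\|<D$, the decoder finds the correct $T$ except with probability $D2^{-k}+2^{-7}\leq2^{-6}$. If it finds no candidate, it outputs $D$.

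The second part checks that $z$ has the form~\eqref{eq:form} for the proposed $T$ and some $w_\lambda\in V$. This says that all columns of $z$ lie in the span of the $a_\lambda$ with $\lambda\in T$. We take a random combination of the columns and hash it linearly to $D+1$ bits. The decoder checks that some vector in the span has this hash. A violation is detected with probability at least $3/8$, and we repeat the test a constant number of times.

The third part checks that $w_\lambda\in R_\lambda$ for all $\lambda\in T$. We draw $O(D)$ independent uniform pairs $(e,u)\in E\times V$ and store $Q(x_e+u)$ for each. If $e$ isolates some $\lambda\in T$ from the rest of $T$, then $z_e=w_\lambda$. The decoder then checks that
\[\lambda\cdot\bigl(Q(x_e+u)+Q(y_e+u)\bigr)=\partial_{w_\lambda}Q_\lambda(x_e+u)\]
is zero. This always holds if $w_\lambda\in R_\lambda$. Otherwise the expression is a nonzero affine function of $u$, so each pair detects the violation with probability at least $1/(32D)$.

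The decoder outputs $|T|$ if all checks pass, and $D$ otherwise. A correct $T$ always passes. If $\|z\|=D$, then any proposed $T$ is rejected with probability at least $0.99$. The total size is $O(Dk)$.

\emph{The lower bound.} Draw $A$ and $\lambda\in\Lambda$ uniformly. Draw $w$ uniformly from $R_\lambda$ in the near case, and from $K_\lambda\setminus R_\lambda$ in the far case. Let $B=(\sigma A+a_\lambda\otimes w,0,\dots,0)$. The distance is at most $1$ in the near case. By independence of the $a_\lambda$, it is $D$ in the far case.

Fix a random string for which the acceptance probabilities in the two cases differ by at least $0.8$, and apply Lemma~\ref{lem:hly} to the run on $A$. The answer depends only on $(\omega,\sigma B)$. Let $W'_\omega$ be the space of forms on $V$ spanned by the rows of all members of $W_\omega$. Its dimension is at most $3(M+1)|E|$. If it does not capture $\lambda$, then $a_\lambda\otimes w_0\in W_\omega^\perp$ for some $w_0\in K_\lambda\setminus R_\lambda$. If $\sigma A$ had density $g_\omega$, then $\sigma B$ would therefore have the same law in both cases. Lemma~\ref{lem:capture} now gives
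\[0.8\leq3(M+1)|E|2^{-d}+2^{1-\dim G}.\qedhere\]
\end{proof}

\begin{corollary}
\label{cor:tradeoff}
Let $M\geq s$ exceed an absolute constant. For translation invariant metrics, the worst-case factor by which the ratio grows when an $s$-bit sketch is replaced by an $M$-bit one-pass dynamic sketch is $\Theta(1+s/\log M)$.
\end{corollary}
\begin{proof}
Let $C$ be a large constant. For the upper bound, take $t=\lceil Cs/\log M\rceil$ in Theorem~\ref{thm:upper}. For the lower bound, take $d=\lceil5\log M\rceil$ and $D=\lfloor s/(Cd)\rfloor\leq M$. If $D<2$, there is nothing to prove. Otherwise Theorem~\ref{thm:lower} gives a metric with an $s$-bit sketch of ratio $1$, for which any ratio below $D$ needs $\Omega(M^3/\log M)>M$ bits in a stream.
\end{proof}

\section{Lower Bounds for LSH in Data Streams}
\label{sec:lsh}

The metrics above are hard even to estimate in a stream. By Lemma~\ref{lem:fourier}, a translation invariant similarity with an LSH is always easy to estimate up to an additive error. We now show that it can still be hard to hash.

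\begin{theorem}
\label{thm:main}
There is an absolute constant $c\in(0,1)$ with the following property. Let $t\geq1$ and $n\geq20+\log t$ be integers, and let $r=2^{-5t}$. There is a translation invariant similarity $S$ on $|U|=5t(n+1)$ items, with values in $\{0\}\cup[r,1]$, such that the following hold.
\begin{enumerate}
\item $S$ has an LSH with $5t$-bit values, computable in polynomial time.
\item The exact value $S(A,B)$ can be recovered with probability $1-\delta$ from linear sketches of $O(t\log(2t/\delta))$ bits.
\item Suppose a streaming algorithm with $M$ bits and $q$ passes computes an $(r,0,p_1,p_2)$-sensitive hash for $S$ on insertion-only streams. If $p_1>4r^{1+c}$ and $p_2\leq cp_1$, then $qM>cp_1n$.
\end{enumerate}
\end{theorem}

For comparison, the LSH in the first statement has $p_1=r$ and $p_2=0$. The constant $c$ given by our proof is very small, and we have not tried to optimize it.

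After defining the similarity, we prove the third statement in two steps. We first show that a bucket of nearly optimal size, containing few pairs of similarity zero, encodes an inner product. We then extract such a bucket from a streaming algorithm.

\subsection{The Similarity}

Let $\F$ be the field with $2^n$ elements, and let $\Tr:\F\to\F_2$ be its trace. Choose $\theta$ with $\F=\F_2[\theta]$ and put $\kappa=1+\theta$. Both elements are nonzero. Until Section~\ref{sec:small}, let $V=\F^5$, with coordinates $(x_1,x_2,x_3,y_1,y_2)$, and let $Q=(Q_1,\dots,Q_5)$ be given by
\begin{gather*}
Q_1=\Tr(x_2x_3),\qquad Q_2=\Tr(x_1x_3),\qquad Q_3=\Tr(x_1x_2),\\
Q_4=\Tr(\theta y_1y_2),\qquad Q_5=\Tr\bigl(\theta\kappa^{-1}(x_1+y_1)(x_2+y_2)\bigr).
\end{gather*}
Expanding both sides shows that
\begin{equation}
\label{eq:four}
Q_3+Q_4+Q_5=\Tr\bigl(\kappa^{-1}(x_1+\theta y_1)(x_2+\theta y_2)\bigr).
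\end{equation}

Let $G_0=V\times\F_2^5$. The hash $(v,\tau)\mapsto Q(v+a)+\tau$, with $a\in V$ uniform, is an LSH for the translation invariant similarity
\[S_0(z,\tau)=\Pr_a[\partial_zQ(a)=\tau].\]
We identify profiles with elements of $G=G_0^t$, and we let $S$ be the product of $S_0$ over the $t$ blocks. Concatenating $t$ independent hashes proves the first statement of Theorem~\ref{thm:main}.

By~\eqref{eq:quad}, the value $S_0(z,\tau)$ is determined by two pieces of information for each of the $31$ nonzero $\lambda$. One is whether $z\in K_\lambda$. The other is the value of a fixed linear form that extends $Q_\lambda(z)+\lambda\cdot\tau$ from $K_\lambda\times\F_2^5$. Membership in $K_\lambda$ is tested with error $\delta/(31t)$ by $\lceil\log(31t/\delta)\rceil$ random forms that vanish on $K_\lambda$. This proves the second statement.

For $\lambda\neq0$, the function $Q_\lambda$ is the trace of a nonzero quadratic form over $\F$ without square terms. The associated $\F$-bilinear form is nonzero, and its kernel is $K_\lambda$. Hence $K_\lambda$ is a proper $\F$-subspace of $V$. For independent uniform profiles it follows that
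\begin{equation}
\label{eq:typical}
\Pr[S(A,B)\geq r]\geq1-31t2^{-n}\geq1/2.
\end{equation}

\subsection{Sensitivity Bounds}

Write $x=(x_1,x_2)$ and $y=(y_1,y_2)$. We use eleven \emph{constraints}, each a pair $(\lambda,K)$ with $K$ a subspace of $K_\lambda$.
\begin{center}
\begin{tabular}{c|c}
$Q_\lambda$ & $K$\\
\hline\hline
$\lambda_1Q_1+\lambda_2Q_2+\lambda_3Q_3$, for nonzero $(\lambda_1,\lambda_2,\lambda_3)$ & $\{(\gamma\lambda_1,\gamma\lambda_2,\gamma\lambda_3,0,0):\gamma\in\F\}$\\
$Q_3$ & $\{x=0\}$\\
$Q_4$ & $\{y=0\}$\\
$Q_5$ & $\{x=y\}$\\
$Q_3+Q_4+Q_5$ & $\{x=\theta y\}$
\end{tabular}
\end{center}
In the first row, the derivative of $Q_\lambda$ in the given direction is the constant $\lambda_1\lambda_2\lambda_3\Tr(\gamma^2)$. In the other rows it is zero, the last by~\eqref{eq:four}. So indeed $K\subseteq K_\lambda$.

Each constraint defines the set $\{(z,\tau):z\in K,\ \lambda\cdot\tau\neq Q_\lambda(z)\}$. We add a twelfth set, $\{(0,\tau):\tau\neq0\}$. Let $\mu$ be the distribution that picks one of the twelve sets uniformly and then a uniform element of it. By~\eqref{eq:quad}, $S_0$ vanishes on the support of $\mu$. For $Y\subseteq G_0$, define
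\[\viol(Y)=\Pr_{w\in G_0,\,\zeta\sim\mu}[w\in Y\text{ and }w+\zeta\in Y].\]
A bucket of the exact LSH has density $1/32$ and $\viol=0$. The next lemma shows that no set of low communication complexity comes close to this.

\begin{lemma}
\label{lem:rigid}
Let $n\geq20$ and $\eta=2^{-10}$. Suppose that $Y\subseteq G_0$ has density at least $(1-\eta)/32$ and $\viol(Y)\leq2^{-24}$. If Alice holds $x_1$ and Bob holds all other coordinates, then any deterministic protocol by which Bob decides membership in $Y$ uses more than $n/100$ bits.
\end{lemma}
\begin{proof}
\emph{Step 1: $Y$ is close to the graph of a function.}
Let $Y_v=\{\tau:(v,\tau)\in Y\}$. Then $\E|Y_v|\geq1-\eta$. The twelfth set gives $\E|Y_v|(|Y_v|-1)\leq32\cdot31\cdot12\cdot2^{-24}\leq\eta$. Therefore
\[\Pr[|Y_v|\neq1]\leq\E(|Y_v|-1)^2\leq2\eta.\]
Let $\varphi(v)$ be the element of $Y_v$ if there is exactly one, and $0$ otherwise. Put $\psi=\varphi+Q$.

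Fix a constraint $(\lambda,K)$, and draw $v\in V$ and $z\in K$ uniformly. The probability that $Y_v$ and $Y_{v+z}$ are singletons and $\lambda\cdot\partial_z\varphi(v)\neq Q_\lambda(z)$ is at most $32\cdot16\cdot12\cdot2^{-24}\leq\eta$. Thus $\partial_z(\lambda\cdot\psi)(v)\neq0$ with probability at most $5\eta$. A fixed $z\in K$ is the sum of two uniformly distributed elements of $K$. Hence
\begin{equation}
\label{eq:inv}
\Pr_v[\partial_z(\lambda\cdot\psi)(v)\neq0]\leq10\eta\qquad\text{for every }z\in K.
\end{equation}

For functions on $V$, write $f\approx_jg$ if they differ on at most a $10\eta j$ fraction of the points. We use three rules.
\begin{itemize}
\item Indices add under sums and chaining, and a derivative at most doubles the index.
\item If $\partial_{z'}f\approx_10$, then $\partial_{z+z'}f\approx_1\partial_zf$. This follows from $\partial_{z+z'}f(v)=\partial_zf(v)+\partial_{z'}f(v+z)$.
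\item Constants related by $\approx_{100}$ are equal, because $1000\eta<1$.
\end{itemize}

\emph{Step 2: the second derivatives of $\psi_3$ are nearly constant and respect field multiplication.}
Let $f=\psi_3$ and $g=\psi_3+\psi_4+\psi_5$. For $u,w\in\F^2$, let $[u,w]$ be the vector with $x=u$, $x_3=0$ and $y=w$. We abbreviate $\partial_{[u,0]}$ by $\partial_u$.

By~\eqref{eq:inv}, $\partial_u\psi_4\approx_10$ and $\partial_{[w,w]}\psi_5\approx_10$. So $\partial_u\partial_{[w,w]}f\approx_4\partial_u\partial_{[w,w]}g$. The directions $[0,w]$ and $[\theta w,w]$ belong to the constraints for $f$ and $g$ respectively. Hence $\partial_{[w,w]}f\approx_1\partial_wf$ and $\partial_{[w,w]}g\approx_1\partial_{\kappa w}g$. Together,
\begin{equation}
\label{eq:star}
\partial_u\partial_wf\approx_8\partial_u\partial_{\kappa w}g.
\end{equation}

Every $z\in V$ is a sum $z'+z''$ with $z'\in\{x=0\}$ and $z''\in\{x=\theta y\}$. We have $\partial_{z'}\partial_u\partial_wf\approx_40$ and
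\[\partial_{z''}\partial_u\partial_wf\approx_{16}\partial_{z''}\partial_u\partial_{\kappa w}g\approx_40.\]
So $\partial_z\partial_u\partial_wf\approx_{24}0$ for all $z$. Averaging over $z$ shows that there is a constant $\beta(u,w)\in\F_2$ with
\begin{equation}
\label{eq:beta}
\partial_u\partial_wf\approx_{24}\beta(u,w).
\end{equation}

The function $\beta$ is symmetric. The identity in the second rule gives $\beta(u+u',w)\approx_{72}\beta(u,w)+\beta(u',w)$, so $\beta$ is additive in each argument. Applying~\eqref{eq:star} twice yields
\[\partial_{\kappa u}\partial_wf\approx_8\partial_{\kappa u}\partial_{\kappa w}g\approx_8\partial_{\kappa w}\partial_uf.\]
Thus $\beta(\kappa u,w)\approx_{64}\beta(u,\kappa w)$, and the two are equal. The elements $\gamma$ that satisfy $\beta(\gamma u,w)=\beta(u,\gamma w)$ for all $u,w$ form a subring of $\F$. It contains $\kappa$, so it is all of $\F$.

\emph{Step 3: the mixed derivatives vanish.}
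Fix $\gamma\in\F$. For $i=1,2,3$, let $\Delta_i$ be the derivative that shifts $x_i$ by $\gamma$. The constraints of weight one in the first row give $\Delta_i\psi_i\approx_10$. Those of weight two then give $\Delta_j\psi_i\approx_3\Delta_i\psi_j$. Finally we use the constraint of weight three, the second rule, and the identity $\partial_{z+z'}=\partial_z+\partial_{z'}+\partial_z\partial_{z'}$. They give
\begin{align*}
0&\approx_4(\Delta_2+\Delta_3+\Delta_2\Delta_3)\psi_1+(\Delta_1+\Delta_3+\Delta_1\Delta_3)\psi_2+(\Delta_1+\Delta_2+\Delta_1\Delta_2)\psi_3\\
&=\sum_{i<j}(\Delta_i\psi_j+\Delta_j\psi_i)+\Delta_3(\Delta_1\psi_2+\Delta_2\psi_1)+\Delta_1\Delta_2\psi_3\\
&\approx_{15}\Delta_1\Delta_2\psi_3.
\end{align*}
By~\eqref{eq:beta}, $\beta((\gamma,0),(0,\gamma))=0$. Given $a,b\in\F$, choose $\gamma$ with $\gamma^2=ab$. Step 2 shows that
\[\beta((a,0),(0,b))=\beta((1,0),(0,ab))=\beta((\gamma,0),(0,\gamma))=0.\]

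\emph{Step 4: the inner product.}
Since $240\eta<1/4$, there is a point $v$ at which $\partial_{(a,0)}\partial_{(0,b)}\psi_3(v)=0$ for at least $3/4$ of all pairs $(a,b)$. Fix $x_3$ and $y$ as in $v$. Then there are functions $\alpha$ and $\alpha'$ such that
\[\varphi_3=\Tr(x_1x_2)+\alpha(x_1)+\alpha'(x_2)\]
for at least $3/4$ of all pairs $(x_1,x_2)$.

Suppose membership in $Y$ costs $\ell$ bits. Bob learns $\varphi$ from $32$ runs of the protocol, one for each $\tau$. Alice sends $\alpha(x_1)$, and Bob announces a guess for $\Tr(x_1x_2)$. The guess has correlation at least $1/2$ with the true value, and it is constant on each of at most $2^{32\ell+2}$ rectangles. The matrix $(-1)^{\Tr(x_1x_2)}$ has orthogonal rows, so each rectangle contributes at most $2^{-n/2}$ to the correlation~\cite{CG}. Hence $32\ell+3\geq n/2$, and so $\ell>n/100$.
\end{proof}

\subsection{From Streams to Buckets}

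Lemma~\ref{lem:rigid} rules out only buckets of almost optimal size. The product over $t$ blocks amplifies this small loss.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to prove the third statement. Since $\log((1-\eta)/32)<-5$, we can fix absolute constants $L\geq4$ and $c>0$ with
\begin{equation}
\label{eq:constants}
H_2(2/L)+(1-2/L)\log\frac{1-\eta}{32}\leq-5(1+c),\qquad c\leq2^{-29}L^{-3}.
\end{equation}
Assume that $p_2\leq cp_1$ and $qM\leq cp_1n$. We show that $p_1\leq4r^{1+c}$.

Insert the items in a fixed order, block by block, with the bits of $x_1$ first in each block. For each random string, the algorithm then computes a function $h$ on $G$. Let $\alpha(Y)$ denote the density of a bucket $Y$ of $h$. By~\eqref{eq:typical}, $\E_h\sum_Y\alpha(Y)^2\geq p_1/2$. Call $Y$ \emph{large} if $\alpha(Y)\geq p_1/4$. The other buckets contribute at most $p_1/4$ to this sum, so
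\[Z:=\E_h\sum_{Y\text{ large}}\alpha(Y)^2\geq p_1/4.\]

Draw a pair $(h,Y)$, with $Y$ large, with probability $\Pr[h]\,\alpha(Y)^2/Z$. Let
\[T=\lceil L/\alpha(Y)\rceil\leq2L/\alpha(Y)\leq8L/p_1,\]
and draw $A^1,\dots,A^T\in G$ independently and uniformly. Write $A[i\gets w]$ for $A$ with its $i$th block replaced by $w$. For $i\in[t]$, define
\[Y_i=\{w\in G_0:A^j[i\gets w]\in Y\text{ for some }j\}.\]
These sets have three properties.

First, membership in $Y_i$ is cheap. Alice and Bob simulate the algorithm on each of the $T$ profiles, exchanging its state at most twice per pass. This costs at most $2qMT\leq16Lcn\leq n/100$ bits.

Second, $\viol(Y_i)$ is usually small. Draw $w$, $A$ and $A'$ uniformly, and draw $\zeta\sim\mu$. Let $u(Y)$ be the probability that $A[i\gets w]$ and $A'[i\gets w+\zeta]$ both lie in $Y$. Let $u'(Y)$ be the same probability with $A'=A$. In both cases the two profiles have similarity zero, so $\E_h\sum_Y(u(Y)+u'(Y))\leq2p_2$. Given $(h,Y)$, a union bound shows that the expectation of $\viol(Y_i)$ is at most $T^2(u(Y)+u'(Y))$. Therefore
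\[\E\viol(Y_i)\leq\frac{4L^2\cdot2p_2}{Z}\leq32L^2c\leq2^{-24}/L.\]
In particular, $\viol(Y_i)>2^{-24}$ with probability at most $1/L$.

Third, $Y_i$ covers most of the $i$th projection of $Y$. Let $X=(X_1,\dots,X_t)$ be uniform in $Y$, and let $\pi(w)=\Pr_A[A[i\gets w]\in Y]$. Given $(h,Y)$, and averaging over $X$ and the $A^j$,
\[\Pr[X_i\notin Y_i]=\frac{\E_w\,\pi(w)(1-\pi(w))^T}{\alpha(Y)}\leq\frac1{T\alpha(Y)}\leq\frac1L.\]

Replace $Y_i$ by the empty set whenever $\viol(Y_i)>2^{-24}$. By Lemma~\ref{lem:rigid}, every $Y_i$ now has density below $(1-\eta)/32$. By the second and third properties, we can fix $h$, $Y$ and the $A^j$ so that the numbers $m_i=\Pr_X[X_i\notin Y_i]$ have average at most $2/L$. Conditioning on whether $X_i\in Y_i$ gives
\[H(X_i)\leq\log|G_0|+H_2(m_i)+(1-m_i)\log\frac{1-\eta}{32}.\]
Subadditivity of entropy, concavity of $H_2$, and~\eqref{eq:constants} now yield
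\[\log\alpha(Y)=H(X)-t\log|G_0|\leq-5t(1+c).\]
Since $Y$ is large, $p_1\leq4\alpha(Y)\leq4r^{1+c}$.
\end{proof}

\begin{corollary}
\label{cor:main}
For every constant $C\geq1$, there are $\varepsilon>0$ and translation invariant similarities $S$ on arbitrarily large universes with the following properties. Each has an LSH, and its exact value can be recovered with probability $0.9$ from linear sketches of $O(1)$ bits. Yet every $q$-pass streaming hash that satisfies
\[S(A,B)/C-\varepsilon\leq\Pr[h(A)=h(B)]\leq C\cdot S(A,B)+\varepsilon\qquad\text{for all }A,B\]
needs $\Omega(|U|/q)$ bits, even without deletions. The implied constants depend only on $C$.
\end{corollary}
\begin{proof}
Choose $t$ so that $4r^c<1/(2C)$. Apply Theorem~\ref{thm:main} with $p_1=r/(2C)$ and $p_2=\varepsilon=cp_1$.
\end{proof}

\begin{remark}
Consequently, the guarantee $p_1=\Omega(r_1)$, $p_2=O(r_2)$ of~\cite{BSS} cannot be extended with absolute constants to all translation invariant similarities that have an LSH. This remains true if the space may be any function of $r_1$ and $r_2$ times $o(|U|)$.
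\end{remark}

\subsection{Small Thresholds}
\label{sec:small}

Theorem~\ref{thm:main} leaves room for weaker hashes, and some always exist. Concatenating $\lceil1/r\rceil$ bits from Lemma~\ref{lem:fourier} gives an $(r,0,p_1,p_2)$-sensitive hash with $p_1/p_2\geq(1+r)^{1/r}\geq2$. Our last result shows that space polynomial in $1/r$ is necessary even for this modest goal, however small $p_1$ may be.

\begin{theorem}
\label{thm:small}
Let $r=2^{-8d}$ for an integer $d\geq1$. There is a translation invariant similarity on $r^{-O(1)}$ items, with values in $\{0\}\cup[r,1]$, that has an LSH with $\log(1/r)$-bit values. Every $(r,0,p_1,p_2)$-sensitive hash for it that is computed in one pass with $M$ bits, even without deletions, satisfies
\[p_2\geq\bigl(1-8(M+1)r^{1/8}\bigr)p_1.\]
\end{theorem}
\begin{proof}
Let $Q:V\to\F_2^k$ be the map~\eqref{eq:cycles}, and let $N=\dim V$. On the spread universe of $V$, let $S$ be the collision probability of the hash $A\mapsto Q(\sigma A+a)$, with $a$ uniform. By~\eqref{eq:quad}, its values lie in $\{0\}\cup[r,1]$. We may assume $8(M+1)\leq2^d$, since otherwise the claim is trivial.

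Fix the random string and apply Lemma~\ref{lem:hly}. For a hash value $b$, let
\[F_b(x)=\Pr[h(A)=b\mid\sigma A=x]=\sum_{\omega\text{ with output }b}\Pr[\omega]f_\omega(x),\]
and put $P=\sum_b(\E F_b)^2$. There are at most $2^M$ hash values, so $P\geq2^{-M}$. For $\lambda\in\Lambda$, let $F_b^\lambda$ be the same sum restricted to those $\omega$ for which $W_\omega$ does not capture $\lambda$. Then $0\leq F_b^\lambda\leq F_b\leq1$. By Lemma~\ref{lem:capture},
\[\E_\lambda\E F_b^\lambda\geq\bigl(1-3(M+1)2^{-d}\bigr)\E F_b.\]

Let $T_\lambda$ average a function over translations by $K_\lambda\setminus R_\lambda$, and let $\Pi_\lambda$ average it over translations by $K_\lambda$. If $W_\omega$ does not capture $\lambda$, then $g_\omega$ is invariant under some element of $K_\lambda\setminus R_\lambda$, so $T_\lambda g_\omega=\Pi_\lambda g_\omega$. Consequently
\[\sum_b\|T_\lambda F_b^\lambda-\Pi_\lambda F_b^\lambda\|_1\leq2^{2-N}.\]
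Moreover, $\Pi_\lambda$ is an orthogonal projection that fixes constants, so $\langle F,\Pi_\lambda F\rangle\geq(\E F)^2$ for every $F$.

Draw $\lambda\in\Lambda$, $x\in V$ and $z\in K_\lambda\setminus R_\lambda$ uniformly. Then draw $A$ and $B$ independently and uniformly subject to $\sigma A=x$ and $\sigma B=x+z$. These profiles have similarity zero, and their collision probability is
\[\E_\lambda\sum_b\langle F_b,T_\lambda F_b\rangle\geq\E_\lambda\sum_b(\E F_b^\lambda)^2-2^{2-N}\geq\bigl(1-6(M+1)2^{-d}-2^{-d}\bigr)P.\]
The last step uses convexity and $N\geq|\Lambda|\geq16\cdot2^d\geq M+d+2$.

We now average over the random string. The left side becomes at most $p_2$, and $\E P$ is the collision probability of two independent uniform profiles. Every nonzero $\lambda\in\F_2^k$ meets at least $\binom{k-1}{2d}\geq2k$ of the sets in $\Lambda$, and $B_\lambda$ is nonzero on each of their cycles. So $K_\lambda$ has codimension at least $2k$. Two uniform profiles therefore have similarity $r$ with probability at least $1-2^{-k}$. This gives $\E P\geq(1-2^{-d})p_1$, and the claim follows.
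\end{proof}

\section{Conclusion}

A similarity can have an exact LSH and exact dynamic sketches of constant size, and still need linear space to be hashed in a stream within a prescribed constant factor. The separate hashing construction in~\cite{BSS} therefore cannot be replaced by a general reduction to sketching with the same guarantee. For translation invariant metrics, sketches themselves can always be made dynamic, and for $M\geq s$ the worst-case loss is $\Theta(1+s/\log M)$.

Several questions remain open. With sublinear space, Theorem~\ref{thm:main} forces $p_1$ down from $r$ to $4r^{1+c}$, while the generic scheme from Lemma~\ref{lem:fourier} achieves $p_2\leq cp_1$ only with $p_1=2^{-O(1/r)}$. We do not know where the truth lies between these bounds. We also do not know whether Theorem~\ref{thm:lower} has an analogue for real norms.

\end{document}
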